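# A Short Proof of Finite-Time Convergence of Gradient Descent for Shallow Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arda, Cayci and Eryilmaz (2026) proved that projected gradient descent trains a shallow softmax Transformer with $m$ heads to an error that is independent of the sequence length $T$ and depends only logarithmically on the sample size $n$. We give a short, self-contained proof of their theorem, with the same hypotheses, step size and events. One Taylor inequality, applied at three base points, replaces their separate arguments for the linearization error, the change of features and the average iterate. The inequality comes from differentiating the attention weights twice along a line. The shorter proof also gives a sharper bound: up to logarithms, the width terms decay as $1/m$ instead of $1/\sqrt m$.

## 1 INTRODUCTION

Softmax attention couples all the tokens of an input and makes the training loss of a Transformer (Vaswani et al., 2017) nonconvex. A finite-time guarantee for gradient descent must control this nonconvexity, preferably without paying for the length of the input or the size of the dataset.

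Arda et al. (2026) obtained such a guarantee near initialization, for targets in a norm-constrained class associated with the neural tangent kernel (NTK). Their proof tracks the squared distance from the iterate to a reference parameter, and compares the network with its linearization *at initialization*. The algorithm, however, uses the gradient *at the current iterate*. The mismatch calls for a separate change-of-feature estimate, and the average iterate then needs a two-sided comparison with a linearized loss.

In this paper, we keep their reference parameter and distance function, but let the point of linearization move. Our contributions are the following.

- **A short proof of the full theorem.** We recover the bounds for the best and the average iterate, for every even width and every horizon (Theorem 1). The same argument covers stochastic gradients (Proposition 1).
- **Elementary ingredients.** We form no Hessian matrix, never compare gradients at two points, and use no result of Arda et al. (2026). Beyond elementary calculus and probability, the only input is Gaussian concentration, used for the probability of one event.
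- **Faster rates from the same argument.** The width errors enter our bound squared. A constant step size also improves the optimization error after $\tau$ steps from order $1/\sqrt\tau$ to order $1/\tau$ (Proposition 2).

**Technical challenges and ideas.** (i) Along a line in parameter space, the first two derivatives of the attention weights are controlled by the variance of one scalar quantity. This bounds the error of *every* tangent plane over the feasible set, uniformly in $T$ (Lemma 1). (ii) The tangent plane at the current iterate therefore nearly fits the labels at the reference parameter. Squaring this statement gives the drift inequality. (iii) For the tangent plane at the average iterate, the linear terms cancel on averaging. (iv) The contribution of a random head is dominated by a convex combination of a constant and absolute Gaussians, so Jensen's inequality handles its three parameter blocks together (Lemma 2).

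Appendix A contains the proofs.

## 2 RELATED WORK

**Distance-based analyses of gradient descent.** For linear predictors, our optimization step is the classical analysis of the Widrow–Hoff rule (Cesa-Bianchi et al., 1993). Linearizing a network at the current iterate is also a known device. It appears in Balduzzi et al. (2017) and in Ji and Telgarsky (2020, Lemma 2.6), from whom we take it. The latter point to Allen-Zhu and Li (2019) for a square-loss analogue. Chen et al. (2021) give a related regret analysis for nearly convex losses.

**Neural tangent kernel analysis.** The NTK is due to Jacot et al. (2018). Liu et al. (2020) explain the near-linearity of wide networks through second derivatives of order $m^{-1/2}$, which is the principle behind Lemma 1. Transportation mappings come from Ji et al. (2020). Cayci and Eryilmaz (2024) combined them with projection to analyze recurrent networks.

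**Nonasymptotic theory for Transformers.** Wu et al. (2023) prove linear convergence at a width polynomial in $n$. Deora et al. (2024) treat multi-head attention with the logistic loss, using explicit Hessian formulas and weak convexity. Their model differs from the one below, and their constants depend on $T$.

**Comparison to Arda et al. (2026).** Theirs is the only earlier proof of the theorem that we know. The setting, the theorem, the reference parameter and the use of the softmax covariance to avoid dependence on $T$ all come from their paper. The proofs differ as follows.

| Step | Arda et al. (2026) | This paper |
|---|---|---|
| Smoothness of a head | Norm of the softmax Jacobian, derivative of a covariance matrix, norm of a block Hessian | Two scalar derivatives, (7) |
| Nonlinearity of the model | Linearization lemma, change-of-feature estimate, two-sided comparison with a linearized loss | One inequality, (2) |
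| Drift | Three error terms, each multiplied by an envelope of the residual | Expansion of one square, (10) |
| Approximation | Three moment generating functions, all even Gaussian moments, symmetrization, Hölder with tuned exponents | One convex combination, (9) |

**Notation.** We write $[k]=\{1,\dots,k\}$. Norms and inner products are Euclidean for vectors and Frobenius for matrices. Vectors are compared coordinatewise. The symbol $\lesssim$ hides a factor depending only on the triples $\bar\sigma,\bar\nu,\rho$ defined below.

## 3 PROBLEM SETUP

The setting is that of Arda et al. (2026).

### 3.1 Data

Let $\mathcal X$ be the set of matrices $X=(X_1,\dots,X_T)\in\mathbb R^{d\times T}$ whose columns have norm at most $1$. The data are inputs $X^{(j)}\in\mathcal X$ with labels $y^{(j)}=f^\star(X^{(j)})$, for $j\in[n]$. Each input has a fixed query $q_X\in\mathbb R^d$ with $\|q_X\|\le1$.

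### 3.2 Transformer Architecture

A matrix $W\in\mathbb R^{d\times d}$ determines attention weights, and with them a mean and a covariance of the tokens:
$$
\alpha_t=\frac{\exp(X_t^\top Wq_X)}{\sum_{k=1}^T\exp(X_k^\top Wq_X)},\qquad a=\sum_t\alpha_tX_t,\qquad M=\sum_t\alpha_tX_tX_t^\top-aa^\top .
$$
The tokens lie in the unit ball, so
$$
\|a\|\le1,\qquad M\succeq0,\qquad \operatorname{tr}M\le1. \tag{1}
$$

Let $\sigma$ be twice differentiable with $|\sigma|\le\sigma_0$, $|\sigma'|\le\sigma_1$ and $|\sigma''|\le\sigma_2$, where $\bar\sigma=(\sigma_0,\sigma_1,\sigma_2)>0$. Head $i$ has parameters $\varphi_i=(c_i,\theta_i)$, with $c_i\in\mathbb R$ and $\theta_i=(U_i,W_i)\in\mathbb R^d\times\mathbb R^{d\times d}$. The network is
$$
f(X;\varphi)=\frac1{\sqrt m}\sum_{i=1}^mc_i\,h(X;\theta_i),\qquad h(X;\theta_i)=\sigma\big(U_i^\top a(X;W_i)\big).
$$

### 3.3 Algorithms for Empirical Risk Minimization

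Define the residuals and losses
$$
r_j(\varphi)=f(X^{(j)};\varphi)-y^{(j)},\qquad \ell_j=r_j^2,\qquad \widehat{\mathcal L}_I=\frac1{|I|}\sum_{j\in I}\ell_j,\qquad \widehat{\mathcal L}_n=\widehat{\mathcal L}_{[n]}.
$$
With $\varphi^{(0)}$ and $\Omega_\rho$ as in Section 5.1, and $\Pi$ the Euclidean projection, the iterates are
$$
\varphi^{(s+1)}=\Pi_{\Omega_\rho}\big(\varphi^{(s)}-\eta\nabla\widehat{\mathcal L}_{I_s}(\varphi^{(s)})\big).
$$
ProjGD takes $I_s=[n]$. ProjSGD takes $I_s=\{J_s\}$, with each $J_s$ drawn independently and uniformly from $[n]$. To treat the best and the average iterate together, put
$$
\bar\varphi^{(\tau)}=\frac1\tau\sum_{s=0}^{\tau-1}\varphi^{(s)},\qquad 
R_\tau=\max\Big\{\min_{s<\tau}\widehat{\mathcal L}_n(\varphi^{(s)}),\ \widehat{\mathcal L}_n(\bar\varphi^{(\tau)})\Big\}.
$$

## 4 OVERVIEW OF MAIN RESULTS

**(Informal) Theorem.** *Suppose $f^\star$ lies in the class $\mathcal F_{\bar\nu}$ of Section 5.3 and $\rho\ge\bar\nu$. Let $D=d+\log(m/\delta')$. With probability at least $1-\delta-\delta'$, ProjGD with $\eta=1/\sqrt\tau$ satisfies*
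$$
R_\tau\lesssim\underbrace{\frac{D^2}{\sqrt\tau}}_{\text{optimization error}}+\underbrace{\min\Big\{\frac{\log(n/\delta)+D^2}{m},\ D\Big\}}_{\text{finite-width error}}.
$$

- **The original bound follows.** A minimum is at most the geometric mean, so the last term is at most $\sqrt{D\log(n/\delta)/m}+\sqrt{D^3/m}$. These are the approximation and linearization errors of Arda et al. (2026).
- **Fewer heads suffice.** The last term is at most $\gamma$ once $m\ge(\log(n/\delta)+D^2)/\gamma$. The original bound asks for a width of order $\gamma^{-2}$.

## 5 TRANSFORMER NTK ANALYSIS

Fix $\delta,\delta'\in(0,1)$. The events $\mathcal E_U,\mathcal E_{\rm app}$ and the constants $B_U,L_1,L_2,B_{\rm lin},B_{\rm app}$ below are exactly those of Arda et al. (2026), with the arguments $m,\delta,\delta'$ suppressed.

### 5.1 Initialization

Let $m$ be even. For $i\le m/2$, the entries of $U_i^{(0)}$ and $W_i^{(0)}$ are standard Gaussian and $c_i^{(0)}$ is a uniform sign, all independent. Head $i+m/2$ starts at $(-c_i^{(0)},\theta_i^{(0)})$. Paired heads cancel, so $f(\cdot\,;\varphi^{(0)})=0$.

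For $\rho=(\rho_c,\rho_u,\rho_w)>0$, let $\Omega_\rho$ be the set of $\varphi$ such that, for every $i$,
$$
|c_i-c_i^{(0)}|\le\frac{\rho_c}{\sqrt m},\qquad\|U_i-U_i^{(0)}\|\le\frac{\rho_u}{\sqrt m},\qquad\|W_i-W_i^{(0)}\|\le\frac{\rho_w}{\sqrt m}.
$$
This set is closed and convex, and lies within distance $\|\rho\|$ of $\varphi^{(0)}$. Define the event
$$
\mathcal E_U=\Big\{\max_i\|U_i^{(0)}\|\le\sqrt d+\sqrt{2\log\tfrac m{2\delta'}}\Big\}.
$$
For a standard Gaussian vector $U$, a $1$-Lipschitz function $F$ and $u>0$, we have $\mathbb P(F(U)\ge\mathbb EF(U)+u)\le e^{-u^2/2}$ (Boucheron et al., 2013, Theorem 5.6). Take $F=\|\cdot\|$ and note that $\mathbb E\|U\|\le\sqrt d$. A union bound over the $m/2$ pairs gives $\mathbb P(\mathcal E_U)\ge1-\delta'$.

On $\mathcal E_U$, every $\varphi\in\Omega_\rho$ satisfies
$$
|c_i|\le1+\rho_c,\qquad\|U_i\|\le B_U:=\sqrt d+\sqrt{2\log\tfrac m{2\delta'}}+\frac{\rho_u}{\sqrt m}.
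$$

### 5.2 Transformer Gradient Analysis

With $\kappa=\sqrt{1+B_U^2}$ and $\rho_\theta=\sqrt{\rho_u^2+\rho_w^2}$, set
$$
L_1=\sigma_1\kappa,\qquad L_2=\sigma_2\kappa^2+8\sigma_1\kappa,\qquad B_{\rm lin}=\frac{L_1\rho_c\rho_\theta+L_2\rho_\theta^2}{\sqrt m}.
$$

**Lemma 1 (Tangent planes).** *On $\mathcal E_U$, for all $X\in\mathcal X$ and $\varphi,\psi\in\Omega_\rho$, we have $\|\nabla f(X;\varphi)\|\le G:=\sigma_0+(1+\rho_c)L_1$ and*
$$
\big|f(X;\psi)-f(X;\varphi)-\langle\nabla f(X;\varphi),\psi-\varphi\rangle\big|\le\varepsilon:=4(1+\rho_c)B_{\rm lin}. \tag{2}
$$

We call $\varphi$ the *base point* in (2).

### 5.3 Transportation Mappings

For an input $X$ and a head $\varphi_0=(c,U,W)$, define the features
$$
\phi_c=\sigma(U^\top a),\qquad\phi_u=\sigma'(U^\top a)\,a,\qquad\phi_w=\sigma'(U^\top a)\,MUq_X^\top .
$$
Given $\bar\nu=(\bar\nu_c,\bar\nu_u,\bar\nu_w)>0$, the class $\mathcal F_{\bar\nu}$ consists of the functions
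$$
X\mapsto\mathbb E\,g(X;\varphi_0),\qquad g=\phi_cv_c+\langle\phi_u,v_u\rangle+\langle\phi_w,v_w\rangle .
$$
Here $\varphi_0$ has the law of $\varphi_1^{(0)}$, and $v=(v_c,v_u,v_w)$ is any measurable function of $\varphi_0$ with $|v_c|\le\bar\nu_c$, $\|v_u\|\le\bar\nu_u$ and $\|v_w\|\le\bar\nu_w$.

For $f^\star\in\mathcal F_{\bar\nu}$, fix a mapping $v$ that represents it. The reference parameter $\tilde\varphi$ has heads
$$
\tilde\varphi_i=\varphi_i^{(0)}+\frac1{\sqrt m}\Big(v_c(\varphi_i^{(0)}),\ c_i^{(0)}v_u(\varphi_i^{(0)}),\ c_i^{(0)}v_w(\varphi_i^{(0)})\Big).
$$
Thus $\|\tilde\varphi-\varphi^{(0)}\|\le\|\bar\nu\|$, and $\tilde\varphi\in\Omega_\rho$ whenever $\rho\ge\bar\nu$. Put
$$
S=\sigma_0\bar\nu_c+\sigma_1\bar\nu_u+\sigma_1\bar\nu_w,\qquad B_{\rm app}=4S\sqrt{\frac{\log(2n/\delta)}m},
$$
and let $\mathcal E_{\rm app}$ be the event that
$$
\big|\langle\nabla f(X^{(j)};\varphi^{(0)}),\tilde\varphi-\varphi^{(0)}\rangle-y^{(j)}\big|\le B_{\rm app}\quad\text{for all }j\in[n]. \tag{3}
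$$

**Lemma 2 (Approximation).** *If $f^\star\in\mathcal F_{\bar\nu}$, then $|f^\star|\le S$ on $\mathcal X$ and $\mathbb P(\mathcal E_{\rm app})\ge1-\delta$.*

### 5.4 Main Results

Write $\Delta=B_{\rm app}+2\varepsilon$ and $H=G\|\rho\|+S$.

**Theorem 1 (ProjGD convergence).** *Let $f^\star\in\mathcal F_{\bar\nu}$, $\rho\ge\bar\nu$ and $\tau\ge1$. The event $\mathcal E_U\cap\mathcal E_{\rm app}$ has probability at least $1-\delta-\delta'$. On this event, ProjGD with $\eta=1/\sqrt\tau$ satisfies*
$$
R_\tau\le\frac{\|\bar\nu\|^2+4G^2H^2}{\sqrt\tau}+3\min\{\Delta,H\}^2. \tag{4}
$$
*In particular,*
$$
R_\tau\lesssim\frac{L_1^4}{\sqrt\tau}+L_1\,(B_{\rm app}+B_{\rm lin}). \tag{5}
$$

**Proposition 1 (ProjSGD convergence).** *Under the same hypotheses and on the same event, ProjSGD satisfies (4) and (5) with $\mathbb E[R_\tau\mid\varphi^{(0)}]$ in place of $R_\tau$.*

**Proposition 2 (Constant step size).** *If instead $0<\eta\le1/(4G^2)$, then on the same event ProjGD satisfies*
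$$
R_\tau\le\frac{2\|\bar\nu\|^2}{\eta\tau}+5\Delta^2. \tag{6}
$$
*For ProjSGD, this bound holds for $\mathbb E[R_\tau\mid\varphi^{(0)}]$.*

**Comparison of results.** Theorem 1 of Arda et al. (2026) bounds the loss of the best iterate by the right side of (5) plus a nonnegative change-of-feature term $L_1\varepsilon_{\rm CoF}$. For the average iterate it also adds $B_{\rm lin}^2$. Hence (5) implies both of its assertions, and Proposition 1 implies their Proposition 1 in the same way.

Since $\kappa^2\lesssim D$, we have $G^2,H^2\lesssim D$ and $\Delta^2\lesssim(\log(n/\delta)+D^2)/m$. So (4) gives the statement in Section 4. With $\eta=1/(4G^2)$, (6) gives
$$
R_\tau\lesssim \frac D\tau+\frac{\log(n/\delta)+D^2}{m}.
$$

## 6 CONCLUSION

The finite-time guarantee for shallow Transformers follows from a gradient bound, a uniform bound on the error of tangent planes, and a reference parameter that nearly fits the data. The optimization argument uses the architecture only through Lemmas 1 and 2 and the zero initial output. It therefore applies to any other model for which these can be verified.

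# Supplementary Material

## A PROOFS

### A.1 Useful facts

Fix $X$ and move one head along a line with constant velocity $(\dot c,\dot\theta)=(\dot c,\dot U,\dot W)$. Dots denote derivatives along this line. Logit $t$ has constant velocity $b_t=X_t^\top\dot Wq_X$, and $|b_t|\le\|\dot W\|$. Let $\bar b$ and $V$ be the mean and variance of $(b_t)$ under the weights $(\alpha_t)$, so that $V\le\|\dot W\|^2$.

The quotient rule gives the first identity below. That identity shows that $\bar b$ has derivative $V$, which gives the second:
$$
\dot\alpha_t=\alpha_t(b_t-\bar b),\qquad\ddot\alpha_t=\alpha_t\big((b_t-\bar b)^2-V\big). \tag{7}
$$
These are the standard identities for a one-parameter exponential family. Since $\|X_t\|\le1$, they yield
$$
\|\dot a\|\le\sum_t|\dot\alpha_t|\le\sqrt V\le\|\dot W\|,\qquad\|\ddot a\|\le\sum_t|\ddot\alpha_t|\le2V\le2\|\dot W\|^2. \tag{8}
$$
Also $b_t-\bar b=(X_t-a)^\top\dot Wq_X$, so $\dot a=M\dot Wq_X$. Hence $\dot h=\sigma'(U^\top a)\,(a^\top\dot U+U^\top M\dot Wq_X)$, which says that $\nabla_\theta h=(\phi_u,\phi_w)$.

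### A.2 Proof of Lemma 1

Consider one head of a point in $\Omega_\rho$, moving with any velocity, and put $z=U^\top a$. By (1), (8) and Cauchy–Schwarz,
$$
\begin{aligned}
|\dot z|&=|\dot U^\top a+U^\top\dot a|\le\|\dot U\|+B_U\|\dot W\|\le\kappa\|\dot\theta\|,\\
|\ddot z|&=|2\dot U^\top\dot a+U^\top\ddot a|\le2\|\dot W\|\big(\|\dot U\|+B_U\|\dot W\|\big)\le2\kappa\|\dot\theta\|^2.
\end{aligned}
$$
So $h=\sigma(z)$ satisfies $|\dot h|\le L_1\|\dot\theta\|$ and $|\ddot h|\le\sigma_2\dot z^2+\sigma_1|\ddot z|\le L_2\|\dot\theta\|^2$.

At unit speed, the derivative of $ch$ obeys $|\dot ch+c\dot h|\le G$. Each of the $m$ blocks of $\nabla f$ thus has norm at most $G/\sqrt m$, and $\|\nabla f\|\le G$.

Now travel from $\varphi$ to $\psi$ in unit time. The segment stays in $\Omega_\rho$, and each head has $|\dot c_i|\le2\rho_c/\sqrt m$ and $\|\dot\theta_i\|\le2\rho_\theta/\sqrt m$. Therefore
$$
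|\ddot f|\le\frac1{\sqrt m}\sum_{i=1}^m|2\dot c_i\dot h_i+c_i\ddot h_i|\le\frac{8L_1\rho_c\rho_\theta+4(1+\rho_c)L_2\rho_\theta^2}{\sqrt m}\le2\varepsilon .
$$
Taylor's theorem gives (2). ∎

### A.3 Proof of Lemma 2

Fix $X$. For $i\le m/2$, let $Y_i$ be the average of $g(X;\varphi_i^{(0)})$ and $g(X;\varphi_{i+m/2}^{(0)})$. The $Y_i$ are i.i.d. with mean $f^\star(X)$. Since $h=\phi_c$, $\nabla_\theta h=(\phi_u,\phi_w)$ and $(c_i^{(0)})^2=1$,
$$
\langle\nabla f(X;\varphi^{(0)}),\tilde\varphi-\varphi^{(0)}\rangle=\frac2m\sum_{i=1}^{m/2}Y_i .
$$
Paired heads share $(U,W)$, so $Y=Y_1$ satisfies $|Y|\le\sigma_0\bar\nu_c+\sigma_1\bar\nu_u+\sigma_1\bar\nu_w\|MU\|$.

Condition on $W$, which fixes $M$ and its eigenvalues $\mu_1,\dots,\mu_d\ge0$. The coordinates $\xi_1,\dots,\xi_d$ of $U$ in an orthonormal eigenbasis of $M$ are standard Gaussian, and $\|MU\|\le\sum_k\mu_k|\xi_k|$. Put $p_k=\sigma_1\bar\nu_w\mu_k/S$ for $k\in[d]$, and let $p_0=1-\sum_{k=1}^dp_k$ and $\xi_0=1$. Because $\operatorname{tr}M\le1$, we have $Sp_0\ge\sigma_0\bar\nu_c+\sigma_1\bar\nu_u$. Thus $p$ is a probability vector and
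$$
|Y|\le S\sum_{k=0}^dp_k|\xi_k|. \tag{9}
$$

Every $\xi_k$, including $\xi_0$, satisfies $\mathbb E|\xi_k|\le1$ and $\mathbb E\cosh(\lambda\xi_k)\le e^{\lambda^2/2}$ for real $\lambda$. Apply (9) and the convexity of $\cosh$, then average over $W$, to get
$$
|f^\star(X)|\le\mathbb E|Y|\le S,\qquad\mathbb E\cosh(\lambda Y)\le e^{\lambda^2S^2/2}.
$$
By Jensen's inequality and the AM–GM inequality,
$$
\mathbb Ee^{\lambda(Y-\mathbb EY)}\le\mathbb Ee^{\lambda Y}\,\mathbb Ee^{-\lambda Y}\le\big(\mathbb E\cosh(\lambda Y)\big)^2\le e^{\lambda^2S^2}.
$$
Chernoff's bound with $\lambda=\pm B_{\rm app}/(2S^2)$ shows that (3) fails for a given $j$ with probability at most
$$
2\exp\Big(-\frac{mB_{\rm app}^2}{8S^2}\Big)=2\Big(\frac\delta{2n}\Big)^2\le\frac\delta n .
$$
A union bound over $j$ completes the proof. ∎

### A.4 Proof of Theorem 1

The probability bound follows from Section 5.1 and Lemma 2. Work on $\mathcal E_U\cap\mathcal E_{\rm app}$, and let $A=\frac1\tau\sum_{s<\tau}\widehat{\mathcal L}_n(\varphi^{(s)})$. The network vanishes at $\varphi^{(0)}$ and is $G$-Lipschitz on $\Omega_\rho$, and $|y^{(j)}|\le S$. So $|r_j|\le H$ on $\Omega_\rho$, and both $A$ and $R_\tau$ are at most $H^2$. We apply (2) at three base points.

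**At initialization.** Taking $\psi=\tilde\varphi$ in (2) and using (3) gives $|r_j(\tilde\varphi)|\le B_{\rm app}+\varepsilon$.

**At the current iterate.** For $\varphi=\varphi^{(s)}$ and $\psi=\tilde\varphi$, inequality (2) now gives
$$
\big|r_j(\varphi)+\langle\nabla r_j(\varphi),\tilde\varphi-\varphi\rangle\big|\le\Delta .
$$
Square this and discard the square of the inner product. Since $\nabla\ell_j=2r_j\nabla r_j$, what remains is
$$
\ell_j(\varphi)+\langle\nabla\ell_j(\varphi),\tilde\varphi-\varphi\rangle\le\Delta^2. \tag{10}
$$
Also $\|\nabla\ell_j(\varphi)\|^2\le4G^2\ell_j(\varphi)$. Both inequalities pass to the average $\widehat{\mathcal L}_{I_s}$, the second by convexity of $\|\cdot\|^2$. Projection does not increase the distance to $\tilde\varphi\in\Omega_\rho$, so
$$
\|\varphi^{(s+1)}-\tilde\varphi\|^2\le\|\varphi^{(s)}-\tilde\varphi\|^2+2\eta\Delta^2-(2\eta-4\eta^2G^2)\,\widehat{\mathcal L}_{I_s}(\varphi^{(s)}). \tag{11}
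$$
Sum over $s<\tau$ with $I_s=[n]$, and divide by $2\eta\tau$. For every $\eta>0$, this gives
$$
A\le\frac{\|\bar\nu\|^2}{2\eta\tau}+2\eta G^2A+\Delta^2. \tag{12}
$$

**At the average iterate.** Apply (2) with $\varphi=\bar\varphi^{(\tau)}\in\Omega_\rho$ and $\psi=\varphi^{(s)}$, and average over $s<\tau$. The linear terms cancel, leaving
$$
\Big|r_j(\bar\varphi^{(\tau)})-\frac1\tau\sum_{s<\tau}r_j(\varphi^{(s)})\Big|\le\varepsilon .
$$
Hence $\widehat{\mathcal L}_n(\bar\varphi^{(\tau)})\le2A+2\varepsilon^2$. The best iterate has loss at most $A$, and $\varepsilon\le\Delta/2$, so
$$
R_\tau\le2A+\Delta^2. \tag{13}
$$

Finally, set $\eta=1/\sqrt\tau$, use $A\le H^2$ on the right side of (12), and substitute in (13):
$$
R_\tau\le\frac{\|\bar\nu\|^2+4G^2H^2}{\sqrt\tau}+3\Delta^2 .
$$
Together with $R_\tau\le H^2$, this proves (4). Since $L_1\ge\sigma_1$, each of $\|\bar\nu\|$, $G$ and $H$ is $\lesssim L_1$. Moreover $\min\{\Delta,H\}^2\le H\Delta\lesssim L_1(B_{\rm app}+B_{\rm lin})$, which proves (5). ∎

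### A.5 Proof of Proposition 1

Inequalities (11) and (13), and the bounds $A,R_\tau\le H^2$, hold along every sample path. The index $J_s$ is independent of $(\varphi^{(0)},\varphi^{(s)})$, so
$$
\mathbb E\big[\widehat{\mathcal L}_{I_s}(\varphi^{(s)})\mid\varphi^{(0)}\big]=\mathbb E\big[\widehat{\mathcal L}_n(\varphi^{(s)})\mid\varphi^{(0)}\big].
$$
Taking conditional expectations in (11) and summing gives (12) for $\mathbb E[A\mid\varphi^{(0)}]$. The last paragraph of Section A.4 then applies to the conditional expectations of $A$ and $R_\tau$. ∎

### A.6 Proof of Proposition 2

Here $2\eta G^2\le\frac12$, so (12) gives $A\le\|\bar\nu\|^2/(\eta\tau)+2\Delta^2$. Substituting in (13) proves (6). For ProjSGD, use the conditional forms of (12) and (13) from Section A.5. ∎
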